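# A Short Proof of the No-Regret Guarantee for Bayesian Optimization with Stochastic Observation Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit Bayesian optimization in which each evaluation succeeds with an unknown, input-dependent probability. Iwazaki et al. [2025] bounded the regret of their SF-GP-UCB algorithm using a self-normalized inequality in Hilbert space, information-gain lemmas, and a Freedman-type inequality. We give a short proof that imports none of these. One Gram–Schmidt orthogonalization controls both the error and the width of the kernel estimates, and the probabilistic part reduces to two scalar computations. The regret bound then follows by bounding the number of successes from both sides. The algorithm, its confidence parameters, and the rate are unchanged.

## 1 INTRODUCTION

Bayesian optimization (BO) maximizes an expensive function from a small number of noisy evaluations. In applications such as materials synthesis, an evaluation may fail at random and return no value. The learner must then keep collecting successful evaluations without discarding an optimum that rarely succeeds.

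Iwazaki et al. [2025] address this problem with SF-GP-UCB. It runs the Gaussian process upper confidence bound rule [Srinivas et al., 2010] on the inputs whose success probability may exceed a decreasing threshold. Their main result, Theorem 3.3, bounds the time of the first success and the regret at all later times. This paper gives an elementary proof of that theorem.

**Contributions** We represent the unknown function and the noise together as one vector, and orthogonalize the observations. The table shows what replaces each part of the original proof.

| Task | Iwazaki et al. [2025] | This paper |
|---|---|---|
| Validity of the confidence bounds | Imported self-normalized inequality in Hilbert space | Bessel's inequality and a one-dimensional Gaussian integral |
| Total width of the bounds | Imported information-gain lemmas | Lengths of the same orthogonal vectors |
| Number of successes | Imported Freedman-type inequality, a variance bound, and a union bound over time | $\mathbb E e^{p/2-c}\le1$ for $c\sim\mathrm{Bernoulli}(p)$ |
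| Regret | Decomposition through the optima of moving level sets | A count of successful steps, compared with the true optimum only |

The only probabilistic results we quote are Ville's inequality and Hoeffding's lemma. The count also shows that the term of the regret bound involving the success probability of the optimum disappears after finitely many steps.

**Related Works** The closest work is Iwazaki et al. [2025], which contains the only earlier proof of the theorem known to us. Its three imported tools come from Abbasi-Yadkori [2013], Srinivas et al. [2010], and Beygelzimer et al. [2011]. We keep its plan of first bounding the number of successes from below and then using optimism.

The confidence bound has other recent proofs. Flynn and Reeb [2025] use multivariate Gaussian mixtures and convex duality, and the radius in our Eq. (11) is theirs. Maran and Szepesvári [2026, Lemma C.2] verify a supermartingale one step at a time with a scalar Gaussian average. We use that device, but do not need their covariance operators or rank-one inverse updates. Combining a pathwise inequality with a scalar supermartingale also appears in Rakhlin and Sridharan [2017] and Chen et al. [2026].

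Our geometric lemma has classical ingredients: one extra coordinate per observation [Freund and Schapire, 1999] and orthogonal innovations [Kailath, 1968]. It is a noisy form of the error bound of Golomb and Weinberger [1959] and is closely related to the ridge regression identity of Zhdanov and Kalnishkan [2013]. The Bernoulli estimate is from Dann et al. [2017, Lemma F.4]. Counting suboptimal steps is familiar from lenient regret [Cai et al., 2021].

## 2 PRELIMINARIES

**Problem Settings** Consider unknown functions $f:\mathcal X\to\mathbb R$ and $g:\mathcal X\to[0,1]$ on a compact set $\mathcal X\subset\mathbb R^d$. The query $x_t$ produces a label $c_t$ whose conditional law is $\mathrm{Bernoulli}(g(x_t))$. The value $y_t=f(x_t)+\epsilon_t$ is seen only when $c_t=1$. Write $H_t=(x_i,c_i,c_iy_i)_{i\le t}$ and $n_t=\sum_{i\le t}c_i$.

**Regret** Let $x^*$ maximize $f$ on $\{g>0\}$. The regret is
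$$r_T=f(x^*)-\max_{t\le T:\,c_t=1}f(x_t),$$
with $r_T=\infty$ if $n_T=0$. As in the original setting, the maxima defining the problem and the algorithm are taken to be attained.

**Regularity Assumptions** A variable $\eta$ is $R$-sub-Gaussian if $\mathbb Ee^{s\eta}\le e^{s^2R^2/2}$ for all real $s$. We write $\mathcal F_k$ for the reproducing kernel Hilbert space of $k$, and $\|\cdot\|_k$ for its norm.

**Assumption 2.1.** Given $H_{t-1}$, $x_t$, and $c_t=1$, the noise $\epsilon_t$ is $\sigma$-sub-Gaussian, where $\sigma>0$.

**Assumption 2.2.** With $\tilde g=g-1/2$, we have $\|f\|_{k_f}\le B_f$ and $\|\tilde g\|_{k_{\tilde g}}\le B_{\tilde g}$. Both kernels are at most $1$ on the diagonal.

**Estimators and Confidence Bounds** We treat the two regression problems together. A *stream* has a kernel with $k(x,x)\le1$, a target $u$ with $\|u\|_k\le B$, a fixed regularizer $\lambda>0$, a level $\alpha\in(0,1)$, and a filtration $(\mathcal G_t)$. The input $x_t$ and a flag $a_t\in\{0,1\}$ are $\mathcal G_{t-1}$-measurable. The noise $\eta_t$ is $\mathcal G_t$-measurable and $R$-sub-Gaussian given $\mathcal G_{t-1}$. The output $z_t=u(x_t)+\eta_t$ is recorded when $a_t=1$.

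Let $\mathcal I_t=\{i\le t:a_i=1\}$. With indices in $\mathcal I_t$, put $K_t=[k(x_i,x_j)]$, $\boldsymbol k_t(x)=[k(x_i,x)]$, and $\boldsymbol z_t=[z_i]$. Define
$$\mu_t(x)=\boldsymbol k_t(x)^\top(K_t+\lambda I)^{-1}\boldsymbol z_t,\qquad \sigma_t^2(x)=k(x,x)-\boldsymbol k_t(x)^\top(K_t+\lambda I)^{-1}\boldsymbol k_t(x).$$
Without data, $\mu_t=0$ and $\sigma_t^2(x)=k(x,x)$. The maximum information gain $\gamma_t$ is the supremum of $\frac12\ln\det(I+K/\lambda)$ over kernel matrices $K$ of $t$ inputs, with $\gamma_0=0$. Set
$$\beta_t^{1/2}=B+R\sqrt{\frac{2[\gamma_t+\ln(1/\alpha)]}{\lambda}},\qquad \mathrm{ucb}_t=\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1},\qquad W_t=\frac{8\beta_t\gamma_t}{\ln(1+1/\lambda)}.$$

We use the following two streams, each with its own kernel, norm bound, and regularizer. Superscripts distinguish them.

| $u$ | $a_t$ | $\eta_t$ | $R$ | $\alpha$ | $\mathcal G_{t-1}$ generated by |
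|---|---|---|---|---|---|
| $f$ | $c_t$ | $c_t\epsilon_t$ | $\sigma$ | $\delta/2$ | $H_{t-1},x_t,c_t$ |
| $\tilde g$ | $1$ | $c_t-g(x_t)$ | $1/2$ | $\delta/4$ | $H_{t-1},x_t$ |

The value $R=1/2$ comes from Hoeffding's lemma (Appendix A). These choices give exactly the confidence parameters of Iwazaki et al. [2025, Theorem 3.3]. Finally, let $\mathrm{ucb}^{(g)}_t=1/2+\mathrm{ucb}^{(\tilde g)}_t$.

## 3 REGRET ANALYSIS BY ORTHOGONALIZATION

**The SF-GP-UCB Algorithm** Given $s_0>0$ and $\tau\in(0,1/2)$, the algorithm of Iwazaki et al. [2025] sets
$$s_t=\min\Big\{s_{t-1},\ t^\tau\max_x\mathrm{ucb}^{(g)}_t(x)\Big\},\qquad h_t=s_tt^{-\tau},\qquad x_t\in\operatorname*{arg\,max}_{x:\ \mathrm{ucb}^{(g)}_t(x)\ge h_t}\mathrm{ucb}^{(f)}_t(x).\tag{1}$$
The search set, which they write as $\mathcal H_t(h_t)\cup\mathcal U_t(h_t)$, is nonempty by the choice of $s_t$.

**Analysis of a Single Stream** Define
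$$w_t=\frac{\sigma_{t-1}^2(x_t)}{\lambda},\qquad q_t=\eta_t^2-\frac{[z_t-\mu_{t-1}(x_t)]^2}{1+w_t}.$$
The first lemma is deterministic.

**Lemma 3.1** (Orthogonalization). *For any inputs, flags, and noise values, any $T\ge0$, and any $x\in\mathcal X$,*
$$\prod_{t\in\mathcal I_T}(1+w_t)=\det(I+K_T/\lambda),\tag{2}$$
$$[u(x)-\mu_T(x)]^2\le\sigma_T^2(x)\Big(B^2+\frac1\lambda\sum_{t\in\mathcal I_T}q_t\Big).\tag{3}$$

Eq. (2) computes a Gram determinant, and Eq. (3) is Bessel's inequality. The sum in Eq. (3) does not depend on $x$, so one scalar process controls the error on the whole domain. This gives everything we need to know about the estimators.

**Lemma 3.2** (Optimism and total overshoot). *With probability at least $1-\alpha$, for all $T\ge1$,*
$$\mathrm{ucb}_T\ge u\ \text{ on }\mathcal X,\qquad \sum_{t\in\mathcal I_T}[\mathrm{ucb}_t(x_t)-u(x_t)]^2\le W_T.\tag{4}$$

**Regret Upper Bound** Define the deterministic quantities
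$$m=\min\{s_0,\max_xg(x)\},\qquad A_t=\frac{m(t^{1-\tau}-1)}{1-\tau}-\sqrt{tW^{(\tilde g)}_t},\qquad \overline T_3=\Big(\frac{s_0}{g(x^*)}\Big)^{1/\tau}.$$
Let $\overline T_2$ be the least positive integer $t$ with
$$(3-e)A_t-\ln\frac{2\pi^2t^2}{3\delta}\ge1.\tag{5}$$

**Theorem 3.3** (Iwazaki et al., 2025). *Let Assumptions 2.1–2.2 hold, let $\delta\in(0,1)$, and suppose $\beta^{(\tilde g)}_t\gamma^{(\tilde g)}_t=o(t^{1-2\tau})$. With probability at least $1-\delta$, algorithm (1) satisfies both of the following.*

*i) A success occurs by step $\overline T_2$.*

*ii) For every $T\ge\overline T_2$,*
$$r_T\le\frac{4\overline T_3B_f}{\kappa T^{1-\tau}}+\sqrt{\frac{2W^{(f)}_T}{\kappa T^{1-\tau}}}=\mathcal O\left(\frac{\overline T_3B_f}{T^{1-\tau}}+\sqrt{\frac{\beta^{(f)}_T\gamma^{(f)}_T}{T^{1-\tau}}}\right).\tag{6}$$
*Here $\kappa>0$ is deterministic and depends only on $m,\tau,\delta,k_{\tilde g},B_{\tilde g}$, and $\lambda^{(\tilde g)}$.*

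All proofs are in Appendix B. The theorem follows from the two bounds
$$\frac{A_T}2-\ln\frac4\delta\ \le\ n_T\ \le\ \overline T_3+\frac{W_T^{(f)}}{r_T^2}.$$
The first holds because $g(x_t)$ falls below the threshold by at most the overshoot of its upper bound. The second, for $r_T>0$, holds because every success between steps $\overline T_3$ and $T$ spends at least $r_T^2$ of the budget $W_T^{(f)}$. The proof also shows that the first term of Eq. (6) can be deleted once $\kappa T^{1-\tau}\ge2\overline T_3$.

**Relation to the Published Statement** Two details of the published statement need care, and Appendix C explains both.

First, Eq. (5) uses the constant $C=8/\ln(1+1/\lambda^{(\tilde g)})$ inside $W_t^{(\tilde g)}$, which is what the original proof yields. The published statement misprints $C$ as the square root of this number, and is false with that value.

Second, Assumption 2.1 makes explicit that the noise condition applies to successful observations. The original confidence bound for $f$ needs the same reading.

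**Limitations** Like the original theorem, ours concerns fixed regularizers. We do not treat the Matérn and SF-CBI variants of Iwazaki et al. [2025], or decide whether $T^{1-\tau}$ can be improved to $T$.

## 4 CONCLUSIONS

We proved the guarantee for SF-GP-UCB from one orthogonalization, two scalar exponential estimates, and a count of successes. The argument needs no concentration theory in Hilbert space, no Freedman-type inequality, and no auxiliary level-set optima.

## References

Y. Abbasi-Yadkori. *Online learning for linearly parametrized control problems*. PhD thesis, University of Alberta, 2013.

A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. Schapire. Contextual bandit algorithms with supervised learning guarantees. In *AISTATS*, 2011.

X. Cai, S. Gomes, and J. Scarlett. Lenient regret and good-action identification in Gaussian process bandits. In *ICML*, 2021.

F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

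C. Dann, T. Lattimore, and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. In *NeurIPS*, 2017.

H. Flynn and D. Reeb. Tighter confidence bounds for sequential kernel regression. In *AISTATS*, 2025.

Y. Freund and R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 1999.

M. Golomb and H. Weinberger. Optimal approximation and error bounds. In *On Numerical Approximation*, 1959.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

S. Iwazaki, T. Tanabe, M. Irie, S. Takeno, K. Matsui, and Y. Inatsu. No-regret Bayesian optimization with stochastic observation failures. In *AISTATS*, PMLR 258:415–423, 2025.

T. Kailath. An innovations approach to least-squares estimation, Part I. *IEEE Transactions on Automatic Control*, 1968.

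D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In *COLT*, 2017.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 2013.

## A PRELIMINARIES FOR PROOFS

**Ville's inequality** [Ville, 1939]. If $(D_t)$ is adapted to $(\mathcal G_t)$ and $\mathbb E[e^{D_t}\mid\mathcal G_{t-1}]\le1$, then with probability at least $1-\alpha$ we have $\sum_{t\le T}D_t\le\ln(1/\alpha)$ for all $T$. This is Markov's inequality for the supermartingale $\exp(\sum_{t\le T}D_t)$, stopped when it first exceeds $1/\alpha$.

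**Hoeffding's lemma** [Hoeffding, 1963]. A centered random variable with values in an interval of length $1$ is $1/2$-sub-Gaussian.

## B PROOFS OF SECTION 3

### B.1 Proof of Lemma 3.1

Work in $\mathcal F_k\oplus\mathbb R^T$, where the second summand has orthonormal basis $e_1,\dots,e_T$. Put
$$v_t=k(x_t,\cdot)+\sqrt\lambda\,e_t,\qquad\theta=u+\frac1{\sqrt\lambda}\sum_{t\in\mathcal I_T}\eta_te_t.$$
For $0\le t\le T$, the vectors $(v_i)_{i\in\mathcal I_t}$ have Gram matrix $K_t+\lambda I$. Their inner products with $k(x,\cdot)$ and with $\theta$ form $\boldsymbol k_t(x)$ and $\boldsymbol z_t$, respectively. The projection of $k(x,\cdot)$ onto their span therefore has coefficients $(K_t+\lambda I)^{-1}\boldsymbol k_t(x)$, and the residual $\psi_t(x)$ satisfies
$$\|\psi_t(x)\|^2=\sigma_t^2(x),\qquad\langle\theta,\psi_t(x)\rangle=u(x)-\mu_t(x).\tag{7}$$

Apply Gram–Schmidt, without normalizing, to $(v_t)_{t\in\mathcal I_T}$. Since $e_t$ is orthogonal to $k(x_t,\cdot)$ and to all earlier $v_i$, the result is $v_t^\perp=\psi_{t-1}(x_t)+\sqrt\lambda\,e_t$, with
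$$\|v_t^\perp\|^2=\lambda(1+w_t),\qquad\langle\theta,v_t^\perp\rangle=z_t-\mu_{t-1}(x_t).\tag{8}$$
The Gram determinant $\det(K_T+\lambda I)$ is the product of these squared lengths, which proves Eq. (2).

If $\psi_T(x)=0$, both sides of Eq. (3) vanish by Eq. (7). Otherwise, Bessel's inequality for the orthogonal family consisting of $\psi_T(x)$ and the $v_t^\perp$ gives
$$\frac{[u(x)-\mu_T(x)]^2}{\sigma_T^2(x)}+\sum_{t\in\mathcal I_T}\frac{[z_t-\mu_{t-1}(x_t)]^2}{\lambda(1+w_t)}\le\|\theta\|^2\le B^2+\frac1\lambda\sum_{t\in\mathcal I_T}\eta_t^2.$$
This is Eq. (3). □

### B.2 Proof of Lemma 3.2

By Eq. (2), appending an input cannot decrease the determinant. Hence $\gamma_t$ and $\beta_t$ are nondecreasing, and
$$\sum_{t\in\mathcal I_T}\ln(1+w_t)\le2\gamma_T.\tag{9}$$

Condition on $\mathcal G_{t-1}$, and draw $Z\sim\mathcal N(\mu_{t-1}(x_t)-u(x_t),\,R^2w_t)$ independently of $\eta_t$. The convolution formula for two Gaussians gives
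$$\frac{e^{q_t/(2R^2)}}{\sqrt{1+w_t}}=\mathbb E_Z\exp\frac{\eta_t^2-(\eta_t-Z)^2}{2R^2}=\mathbb E_Z\exp\Big(\frac{Z\eta_t}{R^2}-\frac{Z^2}{2R^2}\Big).\tag{10}$$
This also holds when $w_t=0$, in which case $Z$ is constant. For each fixed $Z$, sub-Gaussianity bounds the mean of the last exponential over $\eta_t$ by $1$. Exchanging the two expectations shows that Ville's inequality applies to
$$D_t=a_t\Big[\frac{q_t}{2R^2}-\frac12\ln(1+w_t)\Big].$$
With probability at least $1-\alpha$, Eqs. (3) and (9) then give, for all $T\ge0$ and all $x$,
$$[u(x)-\mu_T(x)]^2\le\sigma_T^2(x)\Big(B^2+\frac{2R^2[\gamma_T+\ln(1/\alpha)]}\lambda\Big)\le\beta_{T+1}\sigma_T^2(x).\tag{11}$$

Thus $0\le\mathrm{ucb}_t-u\le2\beta_t^{1/2}\sigma_{t-1}$ for all $t\ge1$. Since $\sigma_{t-1}^2\le1$, concavity of the logarithm gives $\sigma_{t-1}^2(x_t)\ln(1+1/\lambda)\le\ln(1+w_t)$. By Eq. (9),
$$\sum_{t\in\mathcal I_T}[\mathrm{ucb}_t(x_t)-u(x_t)]^2\le\frac{4\beta_T}{\ln(1+1/\lambda)}\sum_{t\in\mathcal I_T}\ln(1+w_t)\le W_T.\qquad\square$$

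### B.3 Proof of Theorem 3.3

For $c\sim\mathrm{Bernoulli}(p)$ we have $\mathbb Ee^{-c}\le1-p/2\le e^{-p/2}$. Ville's inequality with $D_t=g(x_t)/2-c_t$ therefore shows that, with probability at least $1-\delta/4$,
$$n_T\ge\frac12\sum_{t\le T}g(x_t)-\ln\frac4\delta\quad\text{for all }T.\tag{12}$$
Work on the event where Eq. (12) holds and Eq. (4) holds for both streams. It has probability at least $1-\delta$. On it, $t^\tau\max_x\mathrm{ucb}_t^{(g)}(x)\ge\max_xg(x)$, so Eq. (1) gives $m\le s_t\le s_0$ for all $t$.

*Lower bound on $n_T$.* Every query has $\mathrm{ucb}^{(g)}_t(x_t)\ge mt^{-\tau}$. By Cauchy–Schwarz and Eq. (4),
$$\sum_{t\le T}g(x_t)\ge m\sum_{t\le T}t^{-\tau}-\sqrt{TW_T^{(\tilde g)}}\ge A_T.$$
Hence $n_T\ge N_T:=A_T/2-\ln(4/\delta)$.

The growth hypothesis gives $A_T/T^{1-\tau}\to m/(1-\tau)>0$. Therefore $\overline T_2$ is finite, and
$$\kappa:=\inf_{T\ge1}\frac{\max\{1,N_T\}}{T^{1-\tau}}>0.$$
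Since $0<3-e<1/2$ and $2\pi^2/3>4$, Eq. (5) implies $N_{\overline T_2}\ge1$. This proves i), and shows that $n_T\ge\max\{1,N_T\}\ge\kappa T^{1-\tau}$ for all $T\ge\overline T_2$.

*Upper bound on $n_T$.* Fix $T\ge\overline T_2$. We may assume $r_T>0$. For $t\ge\overline T_3$,
$$h_t\le s_0t^{-\tau}\le g(x^*)\le\mathrm{ucb}_t^{(g)}(x^*),$$
so $x^*$ is in the search set, and $\mathrm{ucb}_t^{(f)}(x_t)\ge\mathrm{ucb}_t^{(f)}(x^*)\ge f(x^*)$. Every successful step $t\in[\overline T_3,T]$ thus satisfies
$$r_T\le f(x^*)-f(x_t)\le\mathrm{ucb}_t^{(f)}(x_t)-f(x_t).$$
There are at least $n_T-\overline T_3$ such steps, so Eq. (4) gives $(n_T-\overline T_3)\,r_T^2\le W_T^{(f)}$.

If $n_T\ge2\overline T_3$, this yields $r_T\le\sqrt{2W_T^{(f)}/n_T}$. Otherwise, $|f|\le B_f$ yields $r_T\le2B_f\le4\overline T_3B_f/n_T$. Substituting $n_T\ge\kappa T^{1-\tau}$ proves ii). When $\kappa T^{1-\tau}\ge2\overline T_3$, only the first case occurs. □

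## C DISCUSSION OF THE PUBLISHED STATEMENT

Nothing in this appendix is used in the proofs above.

**The Constant $C$** Substituting Lemma A.2 of Iwazaki et al. [2025] into their Eq. (20) gives $C=8/\ln(1+1/\lambda)$, where $\lambda=\lambda^{(\tilde g)}$. Their statement prints $C'=\sqrt{8/\ln(1+1/\lambda)}$ instead. The following example shows that claim i) fails with $C'$.

Take $\mathcal X=\{0,1\}$, $f\equiv0$, $g(x)=x$, $B_f=B_{\tilde g}=1$, and $s_0=1/2$. Let $k_{\tilde g}$ and $k_f$ have matrices $\mathrm{diag}(1,1)$ and $\mathrm{diag}(1,1/4)$. Then $\gamma_t^{(\tilde g)}\le\ln(1+t/\lambda)$, so the growth hypothesis holds. For fixed $t$, we have $C'\beta_t^{(\tilde g)}\gamma_t^{(\tilde g)}\to0$ as $\lambda\to\infty$. The time $\overline T_2$ defined with $C'$ therefore stays bounded as $\lambda\to\infty$.

Now suppose $t\le\lambda$ and all earlier queries were at $0$. They all failed, so $\mathrm{ucb}_t^{(f)}(0)=2\,\mathrm{ucb}_t^{(f)}(1)>0$. Moreover,
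$$\mathrm{ucb}_t^{(g)}(0)\ge\frac12-\frac{t-1}{2(\lambda+t-1)}+\sqrt{\frac\lambda{\lambda+t-1}}\ge\frac1{\sqrt2}>h_t.$$
Hence $x_t=0$ again. By induction, no step $t\le\lambda$ succeeds, which contradicts the printed claim for large $\lambda$.

**The Noise Condition** The published assumption displays conditioning on $H_{t-1}$ and $x_t$ only. It implies Assumption 2.1 when $\epsilon_t$ is conditionally independent of $c_t$, and coincides with it when $\epsilon_t$ denotes noise drawn after a success. It cannot be read as allowing arbitrary dependence on $c_t$. Indeed, with $g\equiv1/2$, the noise $\epsilon_t=(1-2c_t)f(x_t)$ is $B_f$-sub-Gaussian given $H_{t-1}$ and $x_t$, yet every observed $y_t$ equals $0$ whatever $f$ is.
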